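# What Stacked Linear Autoencoders Converge To

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recommender EASE is a single linear layer, and the latent topics estimated from its weights by a spectral method carry a bias. We ask what happens when this layer is stacked, with each layer computed from the co-occurrences of the interactions and the current scores. Under the Anderson–Rubin condition, and for almost every regularization parameter, the product of the layers converges to a matrix whose columns span the topic space exactly. The rate is exactly $1/(\sigma-1)$, where $\sigma$ is the strength of the matroid of item factors. Conversely, geometric convergence forces the Anderson–Rubin condition. For generic models with $m\ge7$ items and $K$ topics, we obtain a sharp threshold. If $K<m/2$, the stack converges at rate $K/(m-K)$. If $K>m/2$, it is unbounded, and its fluctuations have Cauchy limit laws that do not depend on how the regularization is drawn.

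## 1 Introduction

EASE [21] computes an item-item weight matrix with zero diagonal from the co-occurrence matrix of the items. Srisoparp and Ponnoprat [20] showed that this weight matrix also contains a topic model when the expected co-occurrence matrix is low rank plus diagonal. Their identification result assumes the condition of Anderson and Rubin [3] and requires, for each item, two suitable sets of other items. Their estimator avoids these sets by leaving a diagonal at zero. The cost is an error that does not vanish as the number of users grows.

EASE is shallow by design. Its closed form, however, can be applied a second time, because the matrix of co-occurrences between the interactions and the EASE scores is again symmetric. This leads to our question: what does a deep stack of EASE layers compute? The stack is never told the number of topics and never computes an eigenvector. Nevertheless, it finds the topic space, and the condition used in [20] for identification turns out to be exactly the condition for geometric convergence.

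We prove the following results.

- **Exact topics at an exact rate.** Under the Anderson–Rubin condition, the stack converges for almost every regularization parameter. The rate depends only on which sets of item factors are linearly independent (Theorem 1).
- **A converse.** On an arbitrary symmetric matrix, geometric convergence for a set of parameters of positive measure implies an Anderson–Rubin decomposition (Theorem 2).
- **Divergence above half rank.** For generic models with $K>m/2$, the stack diverges and has Cauchy limit laws (Theorem 3 and Corollary 1). This happens even when the model is identifiable.
- **Observed data.** For item factors in general position, a stack of logarithmic depth has error proportional to the sampling error, with no bias term (Theorem 4).

**Notations.** We write $[m]=\{1,\dots,m\}$, and $A_{J,J'}$ is the submatrix with rows $J$ and columns $J'$. The operator $\operatorname{diag}$ keeps the diagonal of a matrix or turns a vector into a diagonal matrix. The symbols $\|A\|$, $\varrho(A)$ and $\operatorname{col}(A)$ denote the spectral norm, spectral radius and column space, and $\circ$ is the entrywise product. The imaginary unit is $\mathrm i$, and $\mathbb H$ is the open upper half-plane. For $z\in\mathbb H$, we let $\mathcal C(z)$ be the Cauchy law with location $\operatorname{Re}z$ and scale $\operatorname{Im}z$, and we put $R(z)=|z|^2/\operatorname{Im}z$. "Almost every" refers to Lebesgue measure.

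## 2 Setup

Let $G$ be a real symmetric $m\times m$ matrix, such as $X^\top X$ for a user-item matrix $X$. We assume throughout that no item is *isolated*, meaning that every row of $G$ has a nonzero off-diagonal entry.

### 2.1 Stacked linear autoencoders

**Definition 1 (stack).** Given $\lambda\in\mathbb R$, put $G_0=G+\lambda I$ and

$$
P_t=G_t^{-1},\qquad B_t=I-P_t\operatorname{diag}(P_t)^{-1},\qquad G_{t+1}=G_tB_t .
$$

The *stack of depth $t$* is the weight matrix $W_t=B_0B_1\cdots B_{t-1}$.

The first layer $B_0$ is EASE. If $\lambda>0$ and we append the rows of $\sqrt\lambda I$ to $X$, then $G_t=X^\top(XW_t)$, which pairs the interactions with the scores at depth $t$. Later matrices $G_t$ can be indefinite, so later layers are defined by the closed form of EASE and not by a minimization. The definition gives

$$
G_{t+1}=G_t-\operatorname{diag}(G_t^{-1})^{-1},\qquad W_t=G_0^{-1}G_t. \tag{1}
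$$

Thus only the diagonal of $G_t$ changes with depth.

### 2.2 Latent factors and their strength

We use the model of [20] for the expected co-occurrence matrix.

**Assumption 1.** We have $G^\star=L+D$, where $L=\beta\Phi\beta^\top$, the matrix $\beta\in\mathbb R_+^{m\times K}$ has rank $K$, $\Phi\succ0$, and $D\succ0$ is diagonal.

The *topic space* is $\operatorname{col}(\beta_\lambda)$, where $\beta_\lambda=(D+\lambda I)^{-1}\beta$. If every topic has an anchor item, this space determines the columns of $\beta_\lambda$ up to order and scale [20, Theorem 1]. A fixed diagonal regularizer, such as dropout, can be absorbed into $D$.

**Definition 2.** Let $L$ be any real symmetric matrix of rank $K\ge1$. It satisfies the *Anderson–Rubin condition* if, after any one row is deleted, there remain two disjoint sets of $K$ linearly independent rows. For $S\subseteq[m]$, put $\operatorname{def}(S)=K-\operatorname{rank}L_{[m]\setminus S,\,[m]}$. The *strength* of $L$ is

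$$
\sigma(L)=\min\big\{|S|/\operatorname{def}(S):\operatorname{def}(S)>0\big\}.
$$

The strength is the smallest number of items that must be deleted per latent dimension lost. Under Assumption 1, the rows of $L$ and $\beta$ have the same linear dependencies, so the Anderson–Rubin condition is Assumption 2 of [20]. The next lemma is a standard consequence of matroid base packing, and Appendix A gives the argument.

**Lemma 1.** *The Anderson–Rubin condition holds if and only if $\sigma(L)>2$. If every $K$ rows of $L$ are independent, then $\sigma(L)=m/K$.*

### 2.3 Complex regularization

The real recursion (1) has poles and can jump arbitrarily far in one step. We study it through a complex recursion, which describes the exact effect of drawing $\lambda$ from a Cauchy law.

**Lemma 2.** *Write $G=A+\operatorname{diag}(d)$ for any $d\in\mathbb R^m$.*

*(a) For $z\in\mathbb H^m$, the matrix $P=(A+\operatorname{diag}z)^{-1}$ exists and has nonzero diagonal entries. The formula*

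$$
T_A(z)_i=\overline{z_i-1/P_{ii}}
$$

*defines a map from $\mathbb H^m$ to itself. For each item $i$, the vectors $z^+=T_A(z)$ and $x=Pe_i/P_{ii}$ satisfy*

$$
x_i=1,\qquad (Ax)_i=-\overline{z_i^+},\qquad (Ax)_j=-z_jx_j\quad(j\ne i), \tag{2}
$$

$$
\operatorname{Im}z_i^+=\sum_{j\ne i}|x_j|^2\operatorname{Im}z_j. \tag{3}
$$

*(b) Outside a countable set of real $\lambda$, the stack is defined at every depth. Write $G_t=A+\operatorname{diag}(\delta^{(t)})$. If $\lambda\sim\mathcal C(w)$ and $z^{(t)}=T_A^t(d+w\mathbf 1)$, then*

$$
\delta_i^{(t)}\sim\mathcal C\big(z_i^{(t)}\big),\qquad \delta_i^{(t)}-\delta_i^{(t+1)}\sim\mathcal C\Big(z_i^{(t)}-\overline{z_i^{(t+1)}}\Big).
$$

See Appendix B for the proof. A Cauchy law has the same null sets as Lebesgue measure, so an almost sure statement under it holds for almost every $\lambda$.

## 3 Topic recovery from a deep stack

Our first theorem needs no incoherence, eigenvalue gap or warm start.

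**Theorem 1 (convergence and exact rate).** *Let $G=L+D$, where $D$ is real diagonal and $L$ satisfies the Anderson–Rubin condition. For almost every $\lambda\in\mathbb R$,*

$$
\lim_{t\to\infty}\|G_t-L\|^{1/t}=\frac1{\sigma(L)-1}<1 .
$$

*If $G=G^\star$ also satisfies Assumption 1, then for almost every $\lambda>0$ the stack converges at the same rate to*

$$
W_\infty=(G^\star+\lambda I)^{-1}L,\qquad\text{and}\qquad \operatorname{col}(W_\infty)=\operatorname{col}(\beta_\lambda).
$$

Appendix C contains the proof. The rate does not depend on $\Phi$, $D$, $\lambda$ or the item normalization. With $400$ items and $5$ topics in general position, the sizes simulated in [20], it equals $1/79$. If every item belongs to a single topic and the smallest topic has $s\ge3$ items, it equals $1/(s-1)$.

There is no other way for the stack to converge geometrically.

**Theorem 2 (converse).** *Let $G$ be any real symmetric matrix without isolated items. Suppose that $\limsup_t\|G_{t+1}-G_t\|^{1/t}<1$ for all $\lambda$ in a set of positive measure. Then $G=L+D$, where $D$ is diagonal and $L$ satisfies the Anderson–Rubin condition.*

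We prove this in Appendix D. Together, the two theorems show that geometric convergence occurs for almost every $\lambda$ or for almost none. The following example, verified in Appendix E, shows that this dichotomy fails for slow convergence. The rate hypothesis in Theorem 2 therefore cannot be dropped.

**Proposition 1.** *Let $\beta$ have rows $(1,0),(1,0),(0,1),(0,1)$, and let*

$$
\Phi^{-1}=\begin{pmatrix}1&-1/2\\-1/2&1\end{pmatrix},\qquad D=\operatorname{diag}(1,1,2,2).
$$

*Then $G^\star$ has no Anderson–Rubin decomposition. For almost every $\lambda>0$, $G_t$ does not converge to $L$. For almost every $\lambda\in(-2,-1)$, the error $\|G_t-L\|$ has exact order $t^{-1/2}$.*

## 4 Divergence above half rank

We next describe the stack on matrices whose rank cannot be halved by changing the diagonal.

**Definition 3.** The matrix $G$ is *rigid* if the following hold.

1. Every square submatrix $G_{J,J'}$ with $J\cap J'=\emptyset$ is invertible.
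2. For every real diagonal $\Delta$, the matrix $G+\Delta$ has rank greater than $m/2$, and each of its principal submatrices of order $m-1$ has rank at least $(m-1)/2$.

**Theorem 3 (Cauchy limit laws).** *If $G$ is rigid, then $T_G$ has a unique fixed point $z^\star\in\mathbb H^m$. If $\lambda$ is drawn from any probability density, then for every item $i$,*

$$
(G_t-G)_{ii}\longrightarrow\mathcal C(z_i^\star)\quad\text{in distribution}.
$$

*For almost every $\lambda$, each sequence $((G_t)_{ii})_{t\ge0}$ is dense in $\mathbb R$. In particular, $W_t$ is unbounded.*

The proof, in Appendix F, shows that $z^\star$ attracts every complex orbit. Combining Theorems 1 and 3 with a dimension count (Appendix G) gives the threshold.

**Corollary 1 (threshold).** *Let $m\ge7$, and fix $\Phi$ and $D$ as in Assumption 1. For almost every $\beta\in\mathbb R_+^{m\times K}$, the stack of $G^\star$ behaves as follows.*

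- *If $K<m/2$, it converges to $W_\infty$ at rate exactly $K/(m-K)$ for almost every $\lambda>0$.*
- *If $K>m/2$, then $G^\star$ is rigid and Theorem 3 applies.*

*Moreover, almost every symmetric matrix of order $m$ is rigid.*

The threshold is lower than the threshold for identifiability. Almost every factor model with $(m-K)^2>m+K$ has a unique decomposition with at most $K$ factors [5]. With $m=9$ and $K=5$, for example, the matrix $G^\star$ generically determines the topic space, but the stack diverges.

## 5 Topic recovery at finite depth

By Corollary 1, almost every perturbation of $G^\star$ destroys convergence when $m\ge7$. On an observed matrix $\hat G$, we should therefore stop at a finite depth. The next theorem shows that the stack keeps its noiseless rate until it reaches the noise level. We write $\hat W_t$ for the stack of $\hat G$.

**Theorem 4 (early stopping).** *Suppose that Assumption 1 holds, $m>2K$, and every $K$ rows of $\beta$ are independent. Put $\theta=K/(m-K)$, and draw $\lambda$ from $\mathcal C(\mathrm i)$ conditioned to be positive. There is a constant $C$, depending only on $L$ and $D$, with the following property. For every real symmetric $\hat G$, every depth $t$ with $\theta^t\ge C\|\hat G-G^\star\|$, and every $a>0$,*

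$$
\Pr\big(\|\hat W_t-W_\infty\|>a\,\theta^t\big)\le C/a .
$$

Appendix H gives the proof. At the largest admissible depth, the error is $O(\|\hat G-G^\star\|)$ in probability. The one-layer bound of [20, Theorem 2] has a second term that persists when $\hat G=G^\star$, and here there is no such term.

For example, let $\hat G=X^\top X/n$ come from $n$ independent and identically distributed users, with mean $G^\star$. Any depths $t_n$ with $\theta^{t_n}\sqrt n\to\infty$ give error $O_P(\theta^{t_n})$.

## 6 Related Work

**Successive approximation of communalities.** Recursion (1) replaces each diagonal entry by its squared multiple correlation with the other variables, computed with the current diagonal. This idea goes back to Tryon [22], Kaiser [15] and Guttman [12]. From numerical evidence, Kaiser [16] suggested that the procedure is applicable exactly when the minimum-rank communalities are unique. If applicability means convergence of (1), then Corollary 1 refutes the sufficiency of this criterion. By Fubini's theorem, the divergence also occurs at $\lambda=0$ for almost every $D$.

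We have not been able to consult the full texts of these early works. We claim neither the recursion nor a local form of the threshold as new. We know of no earlier global convergence theorem, exact rate, converse or limit law for it.

**Low-rank plus diagonal recovery.** The guarantees for HeteroPCA [23], its deflated version [24] and relaxed minimum trace factor analysis [18] assume that the coherence $\mu$ is small. Here $\mu$ is the largest diagonal entry of the projection onto $\operatorname{col}(L)$. Without noise, minimum trace factor analysis succeeds when $\mu<1/2$ [19]. Since $\sigma(L)\ge1/\mu$ (see Appendix C), Theorem 1 covers that whole range, with rate at most $\mu/(1-\mu)$. It also covers models such as $\beta=(3,1,1)^\top$, on which trace minimization fails [19]. Trace minimization can, on the other hand, succeed for some models with $K\ge m/2$.

**Boundary dynamics.** The preservation of Cauchy laws used in Lemma 2 is classical [17]. In one complex variable, Aaronson [1] and Doering and Mañé [8] proved that boundary orbits of an inner function almost all converge or are almost all dense. Benini et al. [6] transfer convergence between interior and boundary for sequences of maps, and Jové and Mencía [14] obtain rates. Our transfer steps follow these ideas. The new work lies in the $m$-dimensional dynamics of $T_A$ and its relation to the item matroid.

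**Other tools.** Inequality (5) below is a form of Julia's lemma for the polydisc [2]. The scaling argument in Lemma 3 follows Barthe [4], Forster [11], and Hardt and Moitra [13]. The fixed-point argument in Appendix F adapts the usual proof of Wolff's theorem. Its threshold of one half parallels the one for the Cauchy likelihood [7].

## 7 Limitations

For generic models with $K=m/2$, we do not decide whether the stack converges slowly. Theorem 4 assumes general position, and we do not track how its constant depends on the model or the dimension. We ran no experiments and make no claim about the recommendation accuracy of the stack.

## 8 Conclusion

A deep stack of EASE layers performs factor analysis. It converges geometrically exactly when an Anderson–Rubin decomposition exists, and its limit then spans the topic space. The strength of the item matroid gives the rate. For generic models, convergence gives way to Cauchy fluctuations once the number of topics exceeds half the number of items.

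## A Proof of Lemma 1

Assume the Anderson–Rubin condition, let $\operatorname{def}(S)>0$, and pick $i\in S$. Each of the two disjoint row bases avoiding $i$ has at least $\operatorname{def}(S)$ elements in $S$. Hence $|S|\ge2\operatorname{def}(S)+1$.

Conversely, let $\sigma(L)>2$ and fix $i$. Every $S\subseteq E:=[m]\setminus\{i\}$ satisfies $|S|\ge2\operatorname{def}(S\cup\{i\})$. Taking $S=\emptyset$ shows that the rows in $E$ have rank $K$. Edmonds' theorem [10] states that a matroid on $E$ has two disjoint bases if $|S|\ge2(\operatorname{rank}E-\operatorname{rank}(E\setminus S))$ for all $S\subseteq E$. This is the inequality just obtained.

If every $K$ rows are independent, then $\operatorname{def}(S)=k>0$ means $|S|=m-K+k$. The ratio $|S|/k$ is smallest at $k=K$. ∎

## B Proof of Lemma 2

(a) For $v\ne0$,

$$
\operatorname{Im}\big(v^*(A+\operatorname{diag}z)v\big)=\sum_j|v_j|^2\operatorname{Im}z_j>0.
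$$

Thus $P$ exists, and the choice $v=Pe_i$ shows that $P_{ii}\ne0$. The identity $(A+\operatorname{diag}z)x=e_i/P_{ii}$ gives (2). Since $x^*Ax$ is real, (2) gives (3). If $x=e_i$, then (2) makes $i$ isolated. Hence the right side of (3) is positive.

(b) Run (1) with $\lambda=w\in\mathbb H$. The recursion commutes with conjugation. By (a), it is defined at every depth, and $\delta^{(t)}$ equals $z^{(t)}$ for even $t$ and $\overline{z^{(t)}}$ for odd $t$. In particular, $\det G_t$ and $(P_t)_{ii}$ are nonzero rational functions of $\lambda$. So only countably many real values are excluded.

Let $f$ be a real rational function with $f(\mathbb H)\subseteq\mathbb H$. For $s\ge0$, the function $e^{\mathrm isf}$ is bounded and holomorphic on $\mathbb H$. Poisson's formula gives $\mathbb E\,e^{\mathrm isf(\lambda)}=e^{\mathrm isf(w)}$ for $\lambda\sim\mathcal C(w)$. Hence $f(\lambda)\sim\mathcal C(f(w))$. Apply this to $(-1)^t\delta_i^{(t)}$ and to $(-1)^t(\delta_i^{(t)}-\delta_i^{(t+1)})$. ∎

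We record three bounds for $\xi\sim\mathcal C(z)$ and $a>0$, the last of which requires $a<|z|$:

$$
\Pr(|\xi|\le a)\le\frac a{\operatorname{Im}z},\qquad \Pr(|\xi|>a)\le\frac{R(z)}a,\qquad \Pr(|\xi|\le a)\le\frac a{|z|-a}. \tag{4}
$$

The first and third hold because the density at $s$ is at most $1/(\pi|s-z|)$. The second follows by applying the first to $-1/\xi\sim\mathcal C(-1/z)$.

## C Proof of Theorem 1

Let $L$ be any real symmetric matrix without isolated items, and let $F\subseteq[m]$. Suppose that for each $i\in F$ we have a complex vector $u^i\in\ker L$, supported on $F$, with $u^i_i=1$. We call the $F\times F$ matrix with $Q_{ii}=0$ and $Q_{ij}=|u^i_j|^2$ for $j\ne i$ a *kernel matrix on $F$*.

Kernel matrices control the complex recursion. With $A=L$ in (2),

$$
0=(u^i)^\top Lx=-\overline{z_i^+}-\sum_{j\ne i}u^i_jz_jx_j .
$$

By Cauchy–Schwarz and (3), $|z_i^+|^2\le\big(\sum_jQ_{ij}R(z_j)\big)\operatorname{Im}z_i^+$. Therefore

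$$
R(z_i^+)\le\sum_{j\in F}Q_{ij}R(z_j)\qquad(i\in F). \tag{5}
$$

The next lemma determines the best spectral radius available in (5).

**Lemma 3.** *Let $\theta>0$.*

*(a) If a kernel matrix on $[m]$ has $\varrho(Q)<\theta$, then $\sigma(L)\ge1+1/\theta$.*

*(b) If $\sigma(L)>1+1/\theta$, then some kernel matrix on $[m]$ has $\varrho(Q)\le\theta$.*

*Proof.* Put $h=\theta/(1+\theta)$. For a positive vector $r$, let $h_i(r)$ be the $i$-th diagonal entry of the orthogonal projection onto $\operatorname{col}(\operatorname{diag}(r)^{-1/2}L)$. The orthogonal complement of this space is $\operatorname{diag}(r)^{1/2}\ker L$, which is nonzero under either hypothesis. Hence

$$
1-h_i(r)=\max_{0\ne u\in\ker L}\frac{r_i|u_i|^2}{\sum_jr_j|u_j|^2}.
$$

It follows that a kernel matrix with $Qr\le\theta r$ exists if and only if $h_i(r)\le h$ for all $i$.

(a) The vector $r=(\theta I-Q)^{-1}\mathbf 1$ is positive and satisfies $Qr\le\theta r$. The vectors of $\operatorname{col}(\operatorname{diag}(r)^{-1/2}L)$ supported on $S$ form a subspace of dimension $\operatorname{def}(S)$. Thus

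$$
\operatorname{def}(S)\le\sum_{i\in S}h_i(r)\le h|S|,
$$

and $\sigma(L)\ge1/h$. The same estimate with $r=\mathbf 1$ gives the bound $\sigma(L)\ge1/\mu$ used in Section 6.

(b) Let the columns of $V$ form a basis of $\operatorname{col}(L)$. For $s\in[0,\infty)^m$, define

$$
f(s)=\log\det\big(V^\top\operatorname{diag}(e^{-s})V\big)+h\sum_js_j .
$$

Choose a row basis $J$ greedily, in increasing order of $s_j$. For every $\tau$, it has exactly $\operatorname{def}(\{j:s_j>\tau\})$ elements with $s_j>\tau$. Integrating over $\tau\ge0$ gives $\sum_{j\in J}s_j\le\sum_js_j/\sigma(L)$. By the Cauchy–Binet formula,

$$
f(s)\ge c+\big(h-1/\sigma(L)\big)\sum_js_j
$$

for a constant $c$. Since $h>1/\sigma(L)$, the function $f$ attains its minimum. At a minimizer, $0\le\partial_if=h-h_i(e^s)$ for all $i$. So some kernel matrix satisfies $Qr\le\theta r$ with $r=e^s$, and then $\varrho(Q)\le\theta$. ∎

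For the reverse direction, we construct a kernel matrix from a fast orbit. The coordinates can decay at different speeds, so we treat one scale at a time.

**Lemma 4.** *Let $z^{(t)}$ be an orbit of $T_L$ that tends to $0$, and let $0<\theta<1$. If $\inf_t\theta^{-t}\operatorname{Im}z_j^{(t)}=0$ for every $j$, then $\sigma(L)\ge1+1/\theta$.*

*Proof.* Let $b_j(N)=\min_{t\le N}\theta^{-t}\operatorname{Im}z_j^{(t)}$, and let $t_j(N)$ attain this minimum. Since $b_j(N)\to0$, we have $t_j(N)\to\infty$. Let $x^{i,N}$ be the vector of Lemma 2(a) for item $i$ at the point $z^{(t_i(N)-1)}$. By (3),

$$
\sum_{j\ne i}|x^{i,N}_j|^2\,b_j(N)\le\theta\,b_i(N). \tag{6}
$$

Pass to a subsequence along which every ratio $b_j(N)/b_i(N)$ converges in $[0,\infty]$. Place two items in the same class if their ratio has a finite positive limit. List the classes $S_1,\dots,S_p$ from the smallest scale to the largest.

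We show by induction that $S_1\cup\dots\cup S_k$ carries a kernel matrix of spectral radius at most $\theta$. Suppose this holds for $F=S_1\cup\dots\cup S_{k-1}$, which is empty when $k=1$. By (5), $R(z_j^{(t)})\to0$ for $j\in F$.

Fix $i\in S_k$, and abbreviate $x=x^{i,N}$ and $z=z^{(t_i(N)-1)}$. By (6), the entries of $x$ are bounded on $S_k$ and tend to zero on all later classes. After passing to a further subsequence, the restriction of $x$ to $[m]\setminus F$ converges.

We claim that $Lx\to0$. For entries outside $F$, this follows from (2), because the orbit tends to zero. For $j\in F$, equations (2) and (3) give

$$
|(Lx)_j|^2=R(z_j)\,|x_j|^2\operatorname{Im}z_j\le R(z_j)\operatorname{Im}z_i^+\longrightarrow0 .
$$

Hence the distance from $x$ to $\ker L$ tends to zero.

The restrictions of kernel vectors to $[m]\setminus F$ form a linear subspace, which is closed. So the limit of the restriction of $x$ is the restriction of some $u^i\in\ker L$. This vector is supported on $F\cup S_k$ and has $u^i_i=1$. Fix $i_0\in S_k$ and put $\alpha_j=\lim b_j(N)/b_{i_0}(N)>0$ for $j\in S_k$. Then (6) gives

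$$
\sum_{j\in S_k\setminus\{i\}}|u^i_j|^2\alpha_j\le\theta\alpha_i\qquad(i\in S_k).
$$

Together with the vectors already chosen for $F$, these define a block triangular kernel matrix on $F\cup S_k$. Both diagonal blocks have spectral radius at most $\theta$, which completes the induction. Finally, apply Lemma 3(a) with every $\theta'>\theta$. ∎

*Proof of Theorem 1.* Put $\theta_\star=1/(\sigma(L)-1)$, which is less than $1$ by Lemma 1. Apply Lemma 2 with $A=L$ and $\lambda\sim\mathcal C(\mathrm i)$. Then $\|G_t-L\|=\max_i|\delta_i^{(t)}|$.

Let $\theta_\star<\theta_1<\theta<1$. Lemma 3(b) provides a kernel matrix with $\varrho(Q)<\theta_1$, so (5) gives $R(z_i^{(t)})=O(\theta_1^t)$. In particular, $z^{(t)}\to0$, because $|z|\le R(z)$. By (4), the probabilities $\Pr(|\delta_i^{(t)}|>\theta^t)$ are summable. The Borel–Cantelli lemma gives $\limsup\|G_t-L\|^{1/t}\le\theta$ almost surely.

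Now let $0<\theta<\theta_\star$. By Lemma 4, some item $j$ and some $c>0$ satisfy $\operatorname{Im}z_j^{(t)}\ge c\theta^t$ for all $t$. By (4), the probabilities $\Pr(|\delta_j^{(t)}|\le\theta^t/t^2)$ are summable. Hence $\liminf\|G_t-L\|^{1/t}\ge\theta$ almost surely. Letting $\theta$ approach $\theta_\star$ along sequences from both sides proves the first claim.

By (1), $W_t-W_\infty=G_0^{-1}(G_t-L)$, so the stack has the same rate. Under Assumption 1,

$$
(G^\star+\lambda I)\beta_\lambda=\beta\Phi(\Phi^{-1}+\beta^\top\beta_\lambda),
$$

and the last factor is positive definite. Therefore $\operatorname{col}(\beta_\lambda)=(G^\star+\lambda I)^{-1}\operatorname{col}(\beta)=\operatorname{col}(W_\infty)$. ∎

## D Proof of Theorem 2

Apply Lemma 2 with $A=G$ and $\lambda\sim\mathcal C(\mathrm i)$. By countable additivity, there are $C>0$, $\theta_0\in(0,1)$ and an event of probability $p>0$ on which $\|G_{t+1}-G_t\|\le C\theta_0^t$ for all $t$. Lemma 2(b) and the third bound in (4) give

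$$
\Big|z_i^{(t)}-\overline{z_i^{(t+1)}}\Big|\le(1+1/p)\,C\theta_0^t .
$$

Taking imaginary parts shows that $\operatorname{Im}z_i^{(t)}=O(\theta_0^t)$. Taking real parts then shows that $z^{(t)}$ converges to some $c\in\mathbb R^m$.

Put $L=G+\operatorname{diag}(c)$. The sequence $z^{(t)}-c$ is an orbit of $T_L$ that tends to zero. Lemma 4, with any $\theta\in(\theta_0,1)$, gives $\sigma(L)>2$. Lemma 1 finishes the proof. ∎

## E Proof of Proposition 1

An Anderson–Rubin matrix of order four has rank one. Since $G^\star_{\{1,3\},\{2,4\}}=\Phi$ is invertible, no such decomposition exists.

Write $G_t=L+\operatorname{diag}(1/p_1,\dots,1/p_4)$, and put $a=1+p_1+p_2$ and $b=1+p_3+p_4$. At each depth, these quantities are nonzero rational functions of $\lambda$, because they are nonreal at $\lambda=\mathrm i$. The calculations below are therefore valid outside a countable set.

Let $\beta_j^\top$ be the $j$-th row of $\beta$, and let a superscript $+$ denote the next depth. The Schur complement and Woodbury formulas turn (1) into

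$$
1/p_i^+=-\beta_i^\top\Big(\Phi^{-1}+\sum_{j\ne i}p_j\beta_j\beta_j^\top\Big)^{-1}\beta_i .
$$

Thus $p_i^+=p_i-a+1/(4b)$ for $i=1,2$, and $p_i^+=p_i-b+1/(4a)$ for $i=3,4$. Consequently,

$$
a^+=-a+\frac1{2b},\qquad b^+=-b+\frac1{2a}.
$$

The quantities $p_1-p_2$, $p_3-p_4$ and $k=a/b$ are conserved, and

$$
(a^+)^2=a^2-k+\frac{k^2}{4a^2}.
$$

If $\lambda>0$, then $k>0$, and $a^2$ decreases whenever it exceeds $k/4$. Hence $|a|$ does not tend to infinity, which convergence to $L$ would require. If $-2<\lambda<-1$, then initially $a<0<b$, so $k<0$. In this case $a^2\sim|k|t$, and every $|p_i|$ has exact order $\sqrt t$. ∎

## F Proof of Theorem 3

Rigidity enters only through the following bound.

**Lemma 5.** *Let $G$ be rigid and $\Delta$ real diagonal. Let $S\ne\emptyset$ be the disjoint union of $S_0$ and $S_\infty$. Then the space*

$$
\mathcal N=\big\{x\in\mathbb C^m:\ x_j=0\text{ for }j\notin S_0,\quad ((G+\Delta)x)_j=0\text{ for }j\notin S_\infty\big\}
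$$

*has dimension less than $|S|/2$.*

*Proof.* Suppose that $k=\dim\mathcal N\ge|S|/2$. Some nonzero $x\in\mathcal N$ is supported on a set $J\subseteq S_0$ of size $|S_0|-k+1$. With $J'=[m]\setminus(J\cup S_\infty)$, we have $G_{J',J}x_J=0$. The first part of rigidity forces $|J'|\le|J|-1$. This rearranges to

$$
m\le|S_0|+1-(2k-|S|).
$$

Only three cases remain, and each contradicts the second part of rigidity.

- If $S_0=[m]$, then $\operatorname{rank}(G+\Delta)=m-k\le m/2$.
- If $|S_0|=m-1$ and $|S_\infty|=1$, then $k=m/2$. The matrix $(G+\Delta)_{S_0,S_0}$ then has rank at most $m/2-1$.
- If $|S_0|=m-1$ and $S_\infty=\emptyset$, then $k=(m-1)/2$, and $(G+\Delta)_{[m],S_0}$ has rank $(m-1)/2$. By rigidity, $M=(G+\Delta)_{S_0,S_0}$ has the same rank, so the remaining row equals $v^\top M$ for some real $v$. Setting the remaining diagonal entry to $v^\top Mv$ gives an $m\times m$ matrix of rank $(m-1)/2$. ∎

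Write $T=T_G$. We prove the theorem in three steps.

**Step 1: A fixed point exists.** Use the disc coordinate $\zeta(z)=(z-\mathrm i)/(z+\mathrm i)$, and put

$$
\omega(z)=\frac{\operatorname{Im}z}{1+|z|^2}=\frac12\cdot\frac{1-|\zeta(z)|^2}{1+|\zeta(z)|^2}.
$$

For $0<s<1$, Brouwer's theorem on the closed polydisc of radius $s$ gives a point $z$ with $\zeta(z_j)=s\,\zeta(z_j^+)$ for all $j$, where $z^+=T(z)$. In particular, $\omega(z_j^+)\le\omega(z_j)$. Along a sequence $s\to1$, the points $z$ and $z^+$ converge to the same point of the closed polydisc. If this point is interior, it is a fixed point of $T$.

Suppose it is not. Then $\min_l\omega(z_l)\to0$. Pass to a subsequence on which each limit

$$
\alpha_j=\lim\frac{\omega(z_j)}{\min_l\omega(z_l)}\in[1,\infty]
$$

exists. The set $S=\{j:\alpha_j<\infty\}$ is nonempty. For $j\in S$, both $z_j$ and $z_j^+$ tend to some $c_j\in\mathbb R\cup\{\infty\}$. Let $S_0$ consist of the $j\in S$ with $c_j$ finite, put $\Delta_{jj}=c_j$ on $S_0$, and form $\mathcal N$ as in Lemma 5.

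Define the Hermitian forms $n_j(x)=|x_j|^2+|(Gx)_j|^2$. For $i\in S$, rescale the vector $x$ of Lemma 2(a) so that $n_i(x)=1$. Equations (2) and (3) give

$$
\sum_{j\ne i}\omega(z_j)\,n_j(x)=\omega(z_i^+)\le\omega(z_i).
$$

Hence $x$ is bounded, and $n_j(x)\to0$ for $j\notin S$. By (2), a limit point $x^i$ lies in $\mathcal N$. It satisfies

$$
n_i(x^i)=1,\qquad\sum_{j\in S\setminus\{i\}}\alpha_jn_j(x^i)\le\alpha_i .
$$

The form $\sum_{j\in S}\alpha_jn_j$ is positive definite on $\mathcal N$. Relative to it, each positive semidefinite form $\alpha_in_i$ has an eigenvalue of at least $1/2$, as $x^i$ shows. So each has trace at least $1/2$. These traces sum to $\dim\mathcal N$, which gives $\dim\mathcal N\ge|S|/2$. This contradicts Lemma 5.

**Step 2: The fixed point attracts every orbit.** Let $z=z^\star$ be a fixed point, and put

$$
Y=\operatorname{diag}(\operatorname{Im}z),\qquad P=(G+\operatorname{diag}z)^{-1},\qquad U=I-2\mathrm i\,Y^{1/2}PY^{1/2}.
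$$

The matrix $U$ is symmetric. It is unitary because $P^*-P=2\mathrm iP^*YP$. The fixed-point equation reads $1/P_{ii}=2\mathrm iY_{ii}$, so $U$ has zero diagonal. The Jacobian of the holomorphic map $\overline T$ has zero diagonal and off-diagonal entries $-P_{ij}^2/P_{ii}^2$. At $z^\star$, it therefore equals $-Y(U\circ U)Y^{-1}$.

We claim that $\|U\circ U\|<1$. By Takagi's factorization, some unit vector $\xi$ satisfies

$$
\|U\circ U\|=\sum_{i,j}U_{ij}^2\xi_i\xi_j\le\sum_{i,j}|U_{ij}|^2\,\frac{|\xi_i|^2+|\xi_j|^2}2=1 .
$$

Suppose that equality holds. Whenever $U_{ij}\ne0$, we then have $|\xi_i|=|\xi_j|$ and $U_{ij}^2\xi_i\xi_j\ge0$. Let $S$ be the support of $\xi$, so that $U$ has no nonzero entry between $S$ and its complement. For $j\in S$, choose $\eta_j$ with $\eta_j^2=\xi_j/|\xi_j|$. The matrix $(\eta_iU_{ij}\eta_j)_{i,j\in S}$ is real, symmetric and orthogonal, with trace zero. Its eigenvalue $1$ thus has multiplicity $|S|/2$.

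Multiply the corresponding eigenvectors entrywise by $\eta$. We obtain a space of dimension $|S|/2$ of vectors $v$ such that $v$ and $Uv$ are supported on $S$, and $v_j=\eta_j^2(Uv)_j$ on $S$. For each such $v$, put $x=PY^{1/2}v$. Then

$$
Y^{1/2}v=(G+\operatorname{diag}z)x,\qquad Y^{1/2}Uv=(G+\operatorname{diag}\bar z)x .
$$

Comparing entries gives three cases.

- If $j\notin S$, then $x_j=(Gx)_j=0$.
- If $j\in S$ and $\eta_j^2=1$, then $x_j=0$.
- Otherwise, $(Gx)_j+c_jx_j=0$, where $c_j=(z_j-\eta_j^2\bar z_j)/(1-\eta_j^2)$ is real.

Since $v\mapsto x$ is injective, this contradicts Lemma 5 and proves the claim.

The derivative of $T$ at $z^\star$ is thus a strict contraction for the norm $\|Y^{-1}\cdot\|$. So $T^t\to z^\star$ on a neighborhood of $z^\star$. The maps $T^{2t}$ are holomorphic and bounded in disc coordinates. Montel's theorem and the identity theorem give $T^{2t}\to z^\star$ on all of $\mathbb H^m$. Hence every orbit converges to $z^\star$, and the fixed point is unique.

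**Step 3: Return to real parameters.** Fix a bounded continuous function $f$. By Lemma 2(b) and Step 2,

$$
\int f\big((G_t-G)_{ii}\big)\,q(\lambda)\,d\lambda\longrightarrow\int f\,d\mathcal C(z_i^\star)\cdot\int q(\lambda)\,d\lambda
$$

whenever $q$ is a Cauchy density. These densities span a dense subspace of $L^1(\mathbb R)$, since a bounded function with zero Poisson integral vanishes almost everywhere. Both sides are bounded by $\|f\|_\infty\|q\|_1$, so the convergence holds for every $q\in L^1(\mathbb R)$. This is the limit law.

Finally, suppose that $(G_t-G)_{ii}$ avoids a fixed open interval for all $t$ and all $\lambda$ in a set of positive measure. A density supported on that set would contradict the limit law. Taking the union over intervals with rational endpoints shows that almost every sequence is dense. Since $G_t=G_0W_t$, the stack is unbounded. ∎

## G Proof of Corollary 1

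For almost every $\beta$, every $K$ rows are independent and no item is isolated. The case $K<m/2$ follows from Lemma 1 and Theorem 1.

Let $K>m/2$. For disjoint sets $J,J'$ of equal size, $\det L_{J,J'}$ is a nonzero polynomial in $\beta$. To see this, give $J$ and $J'$ the same linearly independent rows. So the first part of rigidity holds almost everywhere.

Let $\mathcal V_{p,k}$ be the set of real symmetric $p\times p$ matrices that are diagonal plus rank at most $k$. It is semialgebraic, with codimension at least

$$
\binom{p-k+1}2-p=\binom{p-k}2-k .
$$

The second part of rigidity asks us to avoid these sets for $(p,k)=(m,\lfloor m/2\rfloor)$ and $(p,k)=(m-1,\lfloor m/2\rfloor-1)$. For $m\ge7$, both codimension bounds are positive. This already shows that almost every symmetric matrix is rigid.

By [9, Theorem 2], the factor model with $p$ variables and $k+1$ factors has codimension

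$$
\max\Big\{\binom{p-k-1}2-k-1,\ 0\Big\}.
$$

This is smaller than the bound above, and the model is contained in the model with $K$ factors. Hence some polynomial vanishes on $\mathcal V_{p,k}$ but not on the whole $K$-factor model. Membership in $\mathcal V_{p,k}$ does not depend on the diagonal. So the matrices $\beta$ for which the second part of rigidity fails lie in the zero set of a nonzero polynomial. ∎

## H Proof of Theorem 4

Put $\varepsilon=\|\hat G-G^\star\|$ and $A=\hat G-D$, so that $\|A-L\|=\varepsilon$. All constants below depend only on $L$ and $D$. The rows of $L$ are nonzero and $\sigma(L)>1$, so $L$ has no isolated item. Taking $C$ large makes $\varepsilon$ small enough that the same holds for $A$.

Forster's theorem [11] states that $m$ vectors in general position in $\mathbb R^K$ can be rescaled so that all their leverage scores equal $K/m$. In the notation of Lemma 3, there is a positive vector $r$ with $h_i(r)=K/m$ for all $i$. We compare the complex orbit with the points $\mathrm i\theta^tr$.

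Let $\mathsf d$ be the largest coordinatewise hyperbolic distance on $\mathbb H^m$. By the Schwarz–Pick lemma for the polydisc, $T_A$ does not increase $\mathsf d$. We claim that

$$
\mathsf d\big(T_A(\mathrm i\tau r),\,\mathrm i\theta\tau r\big)\le C_1(\tau+\varepsilon/\tau)\qquad\text{whenever }C_1\varepsilon\le\tau\le1. \tag{7}
$$

The spectral decomposition of $\operatorname{diag}(r)^{-1/2}L\operatorname{diag}(r)^{-1/2}$ gives

$$
\big((L+\mathrm i\tau\operatorname{diag}r)^{-1}\big)_{ii}=\frac{1-K/m}{\mathrm i\tau r_i}+O(1).
$$

Replacing $L$ by $A$ changes this entry by $O(\varepsilon/\tau^2)$, since both inverses have norm $O(1/\tau)$. Therefore, when $\tau+\varepsilon/\tau$ is below a small constant,

$$
T_A(\mathrm i\tau r)_i=\mathrm i\theta\tau r_i\big(1+O(\tau+\varepsilon/\tau)\big).
$$

This proves (7) for small $\tau$. For $\tau$ bounded away from zero, the left side of (7) is bounded by compactness, and we enlarge $C_1$.

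Let $z^{(t)}=T_A^t(D\mathbf 1+\mathrm i\mathbf 1)$. If $\theta^t\ge C_1\varepsilon$, then (7) and the triangle inequality give

$$
\mathsf d\big(z^{(t)},\mathrm i\theta^tr\big)\le\mathsf d\big(z^{(0)},\mathrm ir\big)+C_1\sum_{s<t}\big(\theta^s+\varepsilon\theta^{-s}\big)\le C_2 .
$$

Hence $R(z_i^{(t)})\le C_3\theta^t$. Write $\hat G_t=A+\operatorname{diag}(\delta^{(t)})$. Conditioning on $\lambda>0$ at most doubles probabilities, so Lemma 2(b) and (4) give

$$
\Pr\big(\max_i|\delta_i^{(t)}|>a\theta^t\big)\le2mC_3/a .
$$

For small $\varepsilon$, the inverses of $\hat G+\lambda I$ and $G^\star+\lambda I$ are bounded uniformly in $\lambda>0$. By (1) and the resolvent identity,

$$
\|\hat W_t-W_\infty\|\le C_4\big(\varepsilon+\max_i|\delta_i^{(t)}|\big).
$$

Since $\varepsilon\le\theta^t$, this proves the theorem for $a\ge2C_4$. For smaller $a$, the bound is trivial once $C\ge2C_4$. ∎
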